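# A Short Convergence Proof for Hybrid Dai–Yuan Conjugate Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai and Yuan proved that a conjugate gradient method with the weak Wolfe line search generates descent directions and satisfies $\liminf\|g_k\|=0$, provided that $\beta_k/\beta_k^{DY}\in[-(1-\sigma)/(1+\sigma),1]$, where $\sigma$ is the curvature parameter of the line search. The objective is assumed to be bounded below on the initial level set and to have a Lipschitz continuous gradient near that set. We give a short direct proof of this theorem under the same assumptions. One inequality yields both descent and the required bound on $\beta_k$, and one nonnegative potential replaces the Zoutendijk condition and the comparison with the harmonic series. The proof also shows that, for infinitely many $k$, $\|g_k\|^2$ is at most an explicit constant times the remaining decrease of the objective.

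**Keywords:** unconstrained optimization, conjugate gradient method, weak Wolfe conditions, descent property, global convergence, potential function

**AMS subject classification:** 49M37, 65K05, 90C30

## 1. Introduction

In [4], Dai and Yuan identified a class of conjugate gradient methods whose descent and global convergence require only the weak Wolfe conditions on the line search. Our aim is to give a simpler proof of their main result, [4, theorem 2.3], without strengthening any of its hypotheses.

The problem to be solved is

$$\min f(x),\quad x\in\mathbb R^n. \tag{1.1}$$

We write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$ and $y_k=g_{k+1}-g_k$, and we use the Euclidean norm. From a point $x_1$, a conjugate gradient method generates

$$x_{k+1}=x_k+\alpha_kd_k, \tag{1.2}$$

$$d_1=-g_1,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k. \tag{1.3}$$

The steplength $\alpha_k>0$ satisfies the weak Wolfe conditions if

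$$f_{k+1}\leqslant f_k+\delta\alpha_kg_k^{\mathrm T}d_k, \tag{1.4}$$

$$g_{k+1}^{\mathrm T}d_k\geqslant\sigma g_k^{\mathrm T}d_k, \tag{1.5}$$

with fixed $0<\delta<\sigma<1$. The Dai–Yuan [3] and Hestenes–Stiefel [5] parameters are

$$\beta_{k+1}^{DY}=\frac{\|g_{k+1}\|^2}{d_k^{\mathrm T}y_k},\qquad \beta_{k+1}^{HS}=\frac{g_{k+1}^{\mathrm T}y_k}{d_k^{\mathrm T}y_k}. \tag{1.6}$$

The class studied in [4] is given by

$$\beta_k=r_k\beta_k^{DY},\qquad -c\leqslant r_k\leqslant1,\qquad c=\frac{1-\sigma}{1+\sigma}. \tag{1.7}$$

It contains the two hybrid methods proposed there,

$$\beta_k=\max\left\{-c\beta_k^{DY},\min\left\{\beta_k^{HS},\beta_k^{DY}\right\}\right\} \tag{1.8}$$

and

$$\beta_k=\max\left\{0,\min\left\{\beta_k^{HS},\beta_k^{DY}\right\}\right\}. \tag{1.9}$$

The proof in [4] extends the one given in [3] for $r_k=1$. It begins with a lemma establishing the condition of Zoutendijk [13] and Wolfe [12],

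$$\sum_{k\geqslant1}\frac{(g_k^{\mathrm T}d_k)^2}{\|d_k\|^2}<\infty. \tag{1.10}$$

It then expresses $g_k^{\mathrm T}d_k$ and $\beta_k$ through three auxiliary sequences $l_k$, $\xi_k$ and $\zeta_k$. Descent is read off from the sign of $\zeta_k$, and two further estimates give $|\xi_k|\leqslant1$. Finally, the gradients are supposed to stay away from zero, a recursion is summed, and the series in (1.10) is shown to dominate a multiple of the harmonic series.

The result has since been extended in several directions, for example to a three-parameter family by Dai [2]. The later proofs that we have examined keep the above pattern. On Riemannian manifolds, Sato [11] treats $r_k=1$, and Sakai and Iiduka [10] treat the interval (1.7) under the strong Wolfe conditions, using the same three sequences. For vector optimization with $\beta_k\geqslant0$, Lucambio Pérez and Prudente [8, theorem 4.3] control the growth of the directions through the total decrease of the objective. All three conclude by setting the harmonic series against a Zoutendijk condition.

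We make two changes. First, the interval in (1.7) is exactly the solution set of $|r|\leqslant1-\sigma(1-r)$. In this form it gives descent and the bound on $|\beta_k|$ in one computation, with no auxiliary sequences and for both signs of $\beta_k$. Second, we follow the nonnegative quantity

$$(f_k-f_*)\frac{\|d_k\|^2}{(g_k^{\mathrm T}d_k)^2},\qquad f_*=\lim_{k\to\infty}f_k. \tag{1.11}$$

It drops by a fixed amount at every step that ends at a point where $\|g_k\|^2$ is large compared with $f_k-f_*$. This cannot go on forever, and convergence follows. No series has to be summed, and (1.10) is not needed.

The one-step estimates that we use are known. Relation (2.6) below is the classical steplength bound [12,13]. Relation (2.7) is equivalent to the bound $|\xi_k|\leqslant1$ of [4], and its form for nonnegative $\beta_k$ is used in later work such as [6]. The recursion (2.8) is due to Dai and Yuan [3,4]. We obtain it by projecting orthogonally to the gradient, a device also used in the design of methods [1,9]. Playing a weight against the terms of a series in a one-step inequality is the idea of Kummer's test [7]. Our contribution is the direct derivation of (2.7) and the use of the potential (1.11), which we have not seen elsewhere.

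Section 2 contains the complete proof. Section 3 determines exactly which values of $\beta_k$ satisfy (2.7) and gives a finite form of the estimate. Some remarks close the paper.

## 2. Convergence of the methods (1.7)

The hypotheses on $f$ are those of [4].

**Assumption 2.1.**

(1) The function $f$ has a finite lower bound on $\mathcal L=\{x\in\mathbb R^n: f(x)\leqslant f(x_1)\}$.

(2) It is differentiable on a neighborhood $\mathcal N$ of $\mathcal L$, and for some $L>0$,

$$\|\nabla f(x)-\nabla f(y)\|\leqslant L\|x-y\|\quad\text{for all }x,y\in\mathcal N. \tag{2.1}$$

The next theorem is [4, theorem 2.3] with the additional conclusion (2.3).

**Theorem 2.2.** Let assumption 2.1 hold. Let $\{x_k\}$ be generated by (1.2), (1.3), with $\alpha_k>0$ satisfying (1.4), (1.5) and $\beta_k$ satisfying (1.7), and suppose that no $g_k$ vanishes. Then every $\beta_k^{DY}$, $k\geqslant2$, is well defined and positive, and

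$$g_k^{\mathrm T}d_k<0\quad\text{for all }k\geqslant1. \tag{2.2}$$

Moreover, $f_k$ decreases to a finite limit $f_*$, and with $C=\delta(1-\sigma)/L$,

$$\|g_k\|^2\leqslant\frac2C\,(f_k-f_*)\quad\text{for infinitely many }k. \tag{2.3}$$

In particular,

$$\liminf_{k\to\infty}\|g_k\|=0. \tag{2.4}$$

*Proof.* Put $a_k=-g_k^{\mathrm T}d_k$. The bounds $r\leqslant1$ and $r\geqslant-c$ are equivalent to $r\leqslant1-\sigma(1-r)$ and $-r\leqslant1-\sigma(1-r)$, respectively. Hence each $r=r_k$ satisfies

$$|r|\leqslant1-\sigma(1-r). \tag{2.5}$$

We have $a_1=\|g_1\|^2>0$. Suppose that $a_1,\dots,a_k>0$. By (1.4), $x_k$ and $x_{k+1}$ lie in $\mathcal L$, so (1.5) and (2.1) give

$$(1-\sigma)a_k\leqslant d_k^{\mathrm T}y_k\leqslant L\alpha_k\|d_k\|^2. \tag{2.6}$$

Thus $\beta_{k+1}^{DY}>0$. Write $r=r_{k+1}$. From $\|g_{k+1}\|^2=\beta_{k+1}^{DY}(a_k+g_{k+1}^{\mathrm T}d_k)$, together with (1.3), (1.5), $r\leqslant1$ and (2.5), we get

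$$a_{k+1}=\beta_{k+1}^{DY}\left[a_k+(1-r)g_{k+1}^{\mathrm T}d_k\right]\geqslant\beta_{k+1}^{DY}\left[1-\sigma(1-r)\right]a_k\geqslant|\beta_{k+1}|\,a_k. \tag{2.7}$$

Since $a_{k+1}=\|g_{k+1}\|^2$ when $\beta_{k+1}=0$, it follows that $a_{k+1}>0$. This proves (2.2). By (1.4) and assumption 2.1(1), $f_k$ decreases to a finite limit $f_*$.

The component of $d_{k+1}$ along $g_{k+1}$ has length $a_{k+1}/\|g_{k+1}\|$. Its component orthogonal to $g_{k+1}$ is that of $\beta_{k+1}d_k$, so by (2.7) it has length at most $a_{k+1}\|d_k\|/a_k$. With $q_k=\|d_k\|^2/a_k^2$, Pythagoras' theorem gives

$$q_{k+1}\leqslant q_k+\frac1{\|g_{k+1}\|^2}. \tag{2.8}$$

Multiply this by $e_{k+1}$, where $e_k=f_k-f_*\geqslant0$. We have $e_{k+1}\leqslant e_k-\delta\alpha_ka_k$ by (1.4), and $\delta\alpha_ka_kq_k\geqslant C$ by (2.6). Therefore

$$e_{k+1}q_{k+1}\leqslant e_kq_k-C+\frac{e_{k+1}}{\|g_{k+1}\|^2}. \tag{2.9}$$

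The nonnegative sequence $e_kq_k$ cannot drop by $C/2$ at all but finitely many steps. So $e_k/\|g_k\|^2\geqslant C/2$ infinitely often, which is (2.3). As $e_k\to0$, (2.4) follows. □

The convergence of the two hybrid methods of [4] is a special case.

**Corollary 2.3.** Let assumption 2.1 hold, and run (1.2), (1.3) with the weak Wolfe line search and with $\beta_k$ given by (1.8) or (1.9). Then either some $g_k$ is zero, or (2.2)–(2.4) hold.

*Proof.* In the induction above, $\beta_{k+1}^{DY}>0$ is obtained before $\beta_{k+1}$ is used. Both formulae then give $r_{k+1}\in[-c,1]$, so theorem 2.2 applies. □

## 3. Methods satisfying the inequality (2.7)

The bounds on $r_k$ entered the proof only through the inequality $a_{k+1}\geqslant|\beta_{k+1}|a_k$. We now find all the values of $r_{k+1}$ for which it holds. Suppose that $a_k>0$ and, as in [4], put

$$l_k=\frac{g_{k+1}^{\mathrm T}d_k}{g_k^{\mathrm T}d_k}, \tag{3.1}$$

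so that $l_k\leqslant\sigma<1$ by (1.5). The equality in (2.7) is valid for every real $r$ and reads

$$a_{k+1}=\beta_{k+1}^{DY}\left[1-(1-r)l_k\right]a_k.$$

Hence $a_{k+1}\geqslant|\beta_{k+1}|a_k$ holds if and only if $|r_{k+1}|\leqslant1-(1-r_{k+1})l_k$, that is,

$$r_{k+1}\leqslant1\quad\text{and}\quad(1+l_k)\,r_{k+1}\geqslant l_k-1. \tag{3.2}$$

This condition is implicit in [4], where it corresponds to $|\xi_{k+1}|\leqslant1$. In the worst case $l_k=\sigma$ it is the interval $[-c,1]$, which explains the constant $c$. After an exact line search it is $[-1,1]$, and when $l_k\leqslant-1$ it admits every $r_{k+1}\leqslant1$.

The limit $f_*$ can also be dispensed with. Fix $m\geqslant1$ and take $e_k=f_k-f_{m+1}$. These numbers are nonnegative for $k\leqslant m+1$, so the derivation of (2.9) is valid for $1\leqslant k\leqslant m$. Adding these $m$ inequalities and using $q_1=1/\|g_1\|^2$ and $e_{m+1}=0$, we obtain

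$$\frac1m\sum_{k=1}^m\frac{f_k-f_{m+1}}{\|g_k\|^2}\geqslant\frac{\delta(1-\sigma)}{L}. \tag{3.3}$$

We have thus proved the following.

**Theorem 3.1.** Let assumption 2.1 hold. Let $\{x_k\}$ be generated by (1.2), (1.3) with the weak Wolfe line search and $\beta_k=r_k\beta_k^{DY}$, and suppose that no $g_k$ vanishes. If (3.2) holds for all $k\geqslant1$, as it does under (1.7), then all the conclusions of theorem 2.2 hold, and (3.3) holds for every $m\geqslant1$.

## 4. Conclusions and discussions

We have proved the theorem of Dai and Yuan under its original assumptions, for the whole interval $[-c,1]$ and with the weak Wolfe line search. The argument consists of the five relations (2.5)–(2.9) and relies on no earlier convergence result. In [4], the corresponding work takes the relations (2.3)–(2.7) and (2.12)–(2.29) of that paper.

The potential (1.11) has a simple meaning. The line search guarantees a decrease of at least $C/q_k$ at step $k$, so $e_kq_k/C$ is the number of steps for which the remaining decrease would last at that rate. By (2.9), each step uses up at least one of them, while the deterioration of the direction gives back at most $e_{k+1}/(C\|g_{k+1}\|^2)$. If the gradients stayed away from zero, the amount given back would tend to zero and the supply would run out.

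As in [4], convergence is obtained only along a subsequence. We make no claim that the whole sequence $\{g_k\}$ tends to zero.
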